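# Concentration of Measure in the Pure States of the Sherrington–Kirkpatrick Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the Sherrington–Kirkpatrick model with Gaussian couplings and zero external field, at any fixed inverse temperature $\beta>1$. We prove that its finite-volume pure states have the concentration of measure property: every observable that is Lipschitz in the normalized Hamming distance is asymptotically constant on each of them, however it depends on the disorder. We also prove that a pure state with bounded density relative to the Gibbs measure is determined by its magnetization vector, up to $o(N)$ spin flips. The proof couples two stochastic localization processes started at a marginally stable point, rotating the noise so as to align their soft modes. It uses recent theorems of Lopatto and of Aronow and Lopatto, and a new lower bound on the atom of the Parisi measure.

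## 1. Introduction

In Parisi's theory, the low-temperature Gibbs measure of a mean field spin glass is a mixture of pure states, each of which behaves as a single thermodynamic phase [20]. Talagrand [29] constructed such states at finite $N$ from the Ghirlanda–Guerra identities. Using Panchenko's ultrametricity theorem [25], Jagannath [17] constructed the whole hierarchy of clusters and identified their weights; see also [6]. By the work of Aronow and Lopatto [1] and Lopatto [19], this description now applies to the unperturbed Sherrington–Kirkpatrick (SK) model.

These states are pure in the sense that the overlap of two samples is nearly constant. That controls linear observables. In a single phase one expects more, and so one may ask:

> Does every macroscopic observable take a single value on a pure state?

Overlaps alone cannot decide this. In the shattered phase of the $p$-spin model [14], the overlap concentrates at zero, but the measure is carried by many small clusters that are far apart. The distance to the union of half of the clusters is then a Lipschitz observable with macroscopic fluctuations.

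We show that for the zero-field SK model the answer is yes at every $\beta>1$.

For the SK model, concentration of all Lipschitz observables was previously available only outside the spin glass phase. It follows from functional inequalities for $\beta<1/4$ [4, 12], and a spectral gap for all $\beta<1$ is given in the preprint [23]. For general measures on the cube, Austin [3] obtains decompositions into $e^{\epsilon N}$ concentrated pieces. Here a bounded number of pieces suffices, and they are the clusters of [17, 29].

### 1.1. Two notions of purity

Let $\Sigma_N=\{-1,1\}^N$. Let $J$ be symmetric with zero diagonal and independent $\mathcal N(0,1/N)$ entries above the diagonal. The Gibbs measure is
$$G(\sigma)=G_N(\sigma)\propto e^{H(\sigma)},\qquad H(\sigma)=\tfrac\beta2\,\sigma\cdot J\sigma .$$
Brackets $\langle\cdot\rangle$ denote averages over independent samples $\sigma^1,\sigma^2,\dots$ from $G$. Put $R(x,y)=x\cdot y/N$, $\|x\|^2=R(x,x)$ and $R_{kl}=R(\sigma^k,\sigma^l)$.

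Let $d$ be the Hamming distance divided by $N$, and let $\mathrm{Lip}$ be the class of functions that are $1$-Lipschitz for $d$. The transport distance $\bar d(\rho,\rho')$ is the minimum of $\mathbb E\,d(\sigma,\sigma')$ over couplings of $\rho$ and $\rho'$. We write $m(\rho)$ for the mean of $\rho$ and $K(\rho)$ for its covariance matrix.

**Definition 1.1.1.** The *impurity* and the *spread* of a probability measure $\rho$ on $\Sigma_N$ are
$$\iota(\rho)=\frac1{N^2}\sum_{i,j}K(\rho)_{ij}^2,\qquad \operatorname{sp}(\rho)=\sup_{f\in\mathrm{Lip}}\operatorname{Var}_\rho f .$$

The variance of $R_{12}$ under $\rho^{\otimes2}$ lies between $\iota$ and $\iota+2\sqrt\iota$. Thus $\iota\to0$ is purity in the sense of [17, 20, 29]. The condition $\operatorname{sp}\to0$ says that the measures form a Lévy family [15]. Testing with the functions $R(\cdot,\sigma'-m(\rho))$ gives $\iota\le16\operatorname{sp}$. We prove a converse for the SK model.

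### 1.2. Statement of main results

Throughout the paper $\beta>1$ is fixed.

**Theorem 1.2.1.** *For all $L\ge1$ and $\epsilon>0$ there is $\delta>0$ such that, for all large $N$, the following holds with probability at least $1-\epsilon$. If probability measures $\nu,\nu'\le LG_N$ satisfy*
$$\iota(\nu)\le\delta,\qquad \iota(\nu')\le\delta,\qquad \|m(\nu)-m(\nu')\|\le\delta,$$
*then $\bar d(\nu,\nu')\le\epsilon$.*

**Theorem 1.2.2.** *For all $L\ge1$ and $\epsilon>0$ there is $\delta>0$ such that, for all large $N$, with probability at least $1-\epsilon$, every probability measure $\nu\le LG_N$ with $\iota(\nu)\le\delta$ has $\operatorname{sp}(\nu)\le\epsilon$.*

The measures and the observables may be chosen after seeing $J$. We obtain no rate of convergence.

Let $\zeta$ be the Parisi measure, $q_*$ the maximum of its support, and $\lambda=\zeta([0,q_*))$. Our coupling works when $r\lambda<1-\lambda$, where
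$$r=\frac{\sqrt2+\log(1+\sqrt2)}{\pi}=0.73070\ldots\tag{1.1}$$
The bound $\lambda<2-\sqrt2=0.5857\ldots$ of [19, Theorem 1.2] narrowly misses this condition, so we improve it.

**Theorem 1.2.3.** *For every $\beta>1$ we have $\lambda<0.5777$. In particular, $r\lambda<1-\lambda$.*

## 2. Applications to the Pure State Decomposition

### 2.1. The clusters

We use two results from recent preprints: the following fact, and Fact 3.2.1.

**Fact 2.1.1** ([1, Theorem 1.2]). *Under $\mathbb EG_N^{\otimes\infty}$, the array $(R_{kl})_{k<l}$ converges in law to $(\varepsilon_k\varepsilon_l\,\mathcal U_{kl})_{k<l}$. Here $\mathcal U$ is the overlap array of the Ruelle probability cascade with overlap law $\zeta$, and the $\varepsilon_k$ are independent fair signs, independent of $\mathcal U$.*

As in [17], the clusters are balls centered at Gibbs samples.

**Lemma 2.1.2.** *There is $\delta_N\to0$ such that the balls $\mathcal B_l=\{\sigma:R(\sigma,\sigma^l)\ge q_*-\delta_N\}$ satisfy:*

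1. $\lim_{k}\lim_N\mathbb E\,G(\mathcal B_1\cup\dots\cup\mathcal B_k)=1$;
2. $1/G(\mathcal B_1)$ *is tight;*
3. $\mathbb E\int_{\mathcal B_1\times\mathcal B_1}|R-q_*|\,dG^{\otimes2}\to0$.

*Proof.* If $\delta_N\to0$ slowly enough, the indicators $\mathbf 1\{R_{kl}\ge q_*-\delta_N\}$ converge to $\mathbf 1\{R_{kl}=q_*\}$, jointly with the overlaps. In the limit, $R_{kl}=q_*$ is an equivalence relation. Since $\zeta(\{q_*\})>0$ by Fact 3.2.1, the cascade is purely atomic, and every class has positive frequency. This gives (1) and (3). By moments, $G(\mathcal B_1)$ converges in law to the frequency of the class of $1$, which gives (2). ∎

### 2.2. Observables are constant on the clusters

**Theorem 2.2.1.** *For each $l$, $\operatorname{sp}(G(\cdot\mid\mathcal B_l))\to0$ in probability. Moreover,*
$$\lim_{\delta\downarrow0}\ \limsup_{N\to\infty}\ \mathbb E\sup_{f\in\mathrm{Lip}}\big\langle|f(\sigma^1)-f(\sigma^2)|\,\mathbf 1\{R_{12}\ge q_*-\delta\}\big\rangle=0 .$$

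*Proof.* The first claim follows from Theorem 1.2.2 and Lemma 2.1.2(2)–(3). The displayed expectation is at most
$$\mathbb P\big(R_{12}\ge q_*-\delta,\ \{\sigma^1,\sigma^2\}\not\subset\mathcal B_l\text{ for }3\le l\le k\big)+\sum_{l=3}^k\mathbb E\sqrt{2\operatorname{sp}(G(\cdot\mid\mathcal B_l))}.$$
The sum tends to zero. By the proof of the lemma, the limit superior of the first term is at most $\zeta([q_*-\delta,q_*))+o_k(1)$. ∎

Taking $f=d(\cdot,A)$ gives a geometric consequence. Any two subsets of a cluster that each carry a fixed fraction of its mass come within $o(N)$ spin flips of each other.

### 2.3. Organization

Section 3 contains preliminaries and an outline. Section 4 proves Theorem 1.2.3. Sections 5 and 6 describe the localization of one pure state. Section 7 constructs the rotation, and Section 8 proves Theorems 1.2.1 and 1.2.2. The constant $r$ is computed in the Appendix.

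## 3. Preliminaries

### 3.1. Notation

Functions act on vectors coordinatewise, and $\bar x=N^{-1}\sum_ix_i$. Inside a matrix product, a vector stands for the corresponding diagonal matrix. We write $\operatorname{tr}=N^{-1}\operatorname{Tr}$, $\|X\|_2^2=\operatorname{tr}X^TX$ and $\|X\|_1=\operatorname{tr}\sqrt{X^TX}$. Constants $C$ do not depend on $N$.

Since $\|K(\nu)\|_{\rm op}\le N\sqrt{\iota(\nu)}$, the Cauchy–Schwarz inequality gives
$$\|m(\rho)-m(\nu)\|^2\le\sqrt{\iota(\nu)}\int\Big(\frac{d\rho}{d\nu}\Big)^2d\nu .\tag{3.1}$$

### 3.2. The Parisi diffusion

Let $\alpha(s)=\zeta([0,s])$. Define $\Phi$ and $X$ by
$$\partial_s\Phi+\tfrac{\beta^2}2\big(\Phi_{xx}+\alpha\Phi_x^2\big)=0,\qquad \Phi(1,x)=\log\cosh x,\tag{3.2}$$
$$dX_s=\beta^2\alpha(s)\Phi_x(s,X_s)\,ds+\beta\,dB_s,\qquad X_0=0 .$$
Then $M_s=\Phi_x(s,X_s)$ is a martingale. Since $\Phi(q_*,x)=\log\cosh x+\beta^2(1-q_*)/2$, we have $M:=M_{q_*}=\tanh X_{q_*}$. Put $b_0=\mathbb EM^2(1-M^2)^2$.

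**Fact 3.2.1** ([19, Theorem 1.1, Proposition 4.1 and Section 6]).

1. *The support of $\zeta$ is $[0,q_*]$, and $q_*,\lambda\in(0,1)$.*
2. *We have $\mathbb EM_s^2=s$ for $s\le q_*$, and*
$$\beta^2\,\mathbb E(1-M^2)^2=1,\qquad \lambda\,\mathbb E(1-M^2)^3=2b_0 .$$
3. *For $s>0$, write the density of $X_s$ as $e^{\alpha(s)\Phi(s,x)-V(s,x)}$. Then $V(s,\cdot)$ is even and convex, and $V_x(s,\cdot)$ is concave on $[0,\infty)$.*

Letting $s\uparrow q_*$ in (3), we find that $X_{q_*}$ has density proportional to
$$p(x)=\cosh^\lambda(x)\,e^{-V_*(x)},\tag{3.3}$$
where $V_*$ is even and convex, $V_*(0)=0$, and $V_*'$ is concave on $(0,\infty)$.

Let $P_\gamma$ be the semigroup of the diffusion $dx=(1-x^2)\,dB$ on $[-1,1]$. With $Z$ standard Gaussian,
$$P_\gamma\phi(\tanh h)=\frac{\mathbb E\,\phi(\tanh(h+\sqrt\gamma Z))\cosh(h+\sqrt\gamma Z)}{\mathbb E\cosh(h+\sqrt\gamma Z)} .\tag{3.4}$$
Let $\mu_0$ be the law of $M$, and set
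$$\mu_\gamma=\mu_0P_\gamma,\qquad \psi(\gamma)=\int x^2\,d\mu_\gamma,\qquad g(\gamma)=1-\beta^2\psi'(\gamma).$$
Note that $\psi(0)=q_*$ and $\psi(\infty)=1$.

**Lemma 3.2.2.** *We have $\psi'(\gamma)=\int(1-x^2)^2d\mu_\gamma$. The function $g$ is smooth and strictly increasing, with*
$$g(0)=0,\qquad g'(0)=4\beta^2b_0\,\frac{1-\lambda}\lambda .$$

*Proof.* Itô's formula gives the expression for $\psi'$, and also $\psi''=\int(1-x^2)^2(6x^2-2)\,d\mu_\gamma$. The values at zero follow from Fact 3.2.1(2).

By (3.3) and (3.4), the law of $\operatorname{artanh}x$ under $\mu_\gamma$ has density $\cosh\cdot f_\gamma$, with $f_\gamma$ even and nonincreasing on $[0,\infty)$. Hence
$$\int(1-x^2)^2(1-4x^2)\,d\mu_\gamma=\int(\tanh\cdot\operatorname{sech}^3)'\,f_\gamma\ge0 .$$
It follows that $\psi''\le-\psi'/2<0$. ∎

Consequently
$$t(\gamma)=\gamma-\beta^2\big(\psi(\gamma)-q_*\big)=\int_0^\gamma g\tag{3.5}$$
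is an increasing bijection of $[0,\infty)$. Write $\gamma(t)$ for its inverse and $q(t)=\psi(\gamma(t))$. For $t>0$ we have $q'(t)=(\psi'/g)(\gamma(t))$.

### 3.3. Stochastic localization

We use Eldan's process [11] in the form given in [10]. Given $\rho$, draw $\sigma^*\sim\rho$ and observe $y_t=t\sigma^*+B_t$, where $B$ is an independent Brownian motion in $\mathbb R^N$. The posterior law of $\sigma^*$ is $\rho_t\propto e^{y_t\cdot\sigma}\rho$. With $m_t=m(\rho_t)$ and $K_t=K(\rho_t)$, there is a Brownian motion $W$ such that
$$dy_t=m_t\,dt+dW_t,\qquad dm_t=K_t\,dW_t .$$
Also $m_t\to\sigma^*$ as $t\to\infty$, and for $a<b$,
$$\mathbb E\|m_b-m_a\|^2=\mathbb E\|m_b\|^2-\mathbb E\|m_a\|^2=\int_a^b\mathbb E\|K_t\|_2^2\,dt=N\int_a^b\mathbb E\,\iota(\rho_t)\,dt\le1 .\tag{3.6}$$

### 3.4. Outline of proofs of main results

We argue along subsequences, using the following notion.

**Definition 3.4.1.** A *pure sequence* consists of disorder events $\Omega_N\subset\{\|J\|_{\rm op}\le3\}$ with $\inf_N\mathbb P(\Omega_N)>0$, and $J$-measurable probability measures $\nu=\nu_N$, such that on $\Omega_N$
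$$\nu\le LG,\qquad\iota(\nu)\le\iota_N .$$
Here $L$ is fixed and $\iota_N\to0$ is deterministic.

We write $\mathbb P$ for the joint law of $J$ and the localization of $G$. We write $\mathbb P'$ for the joint law of $J$, conditioned on $\Omega_N$, and the localization of $\nu$. Then $\mathbb P'\le C\,\mathbb P$.

We first show that, under $\mathbb P'$, the coordinates of $m_t$ have limiting empirical law $\mu_{\gamma(t)}$ and satisfy the Thouless–Anderson–Palmer (TAP) equations. We deduce that $K_t$ is close to the inverse TAP Hessian. At high temperature, much sharper approximations of this kind are used for sampling in [8, 9].

We then couple the localizations of two pure states with the same magnetization. A related use of pathwise uniqueness, for the Ising model on trees, appears in [21]. The difficulty here is that $g(0)=0$, so the inverse Hessian is singular at the starting time.

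Let $D(\gamma)$ measure the squared distance between the two magnetizations at time $t(\gamma)$. If the processes share their noise, then for small $\gamma$ one obtains, to leading order,
$$D'\le\frac{\lambda}{1-\lambda}\,\frac D\gamma,\qquad D(\gamma)=O(\gamma).$$
This forces $D=0$ when $\lambda<1/2$. Numerically, however, $\lambda$ approaches about $0.548$ at low temperature [7].

We therefore couple the infinitesimal Gaussian increments optimally, as in [22]. We show that this multiplies the coefficient $\lambda/(1-\lambda)$ by at most $r$. By Theorem 1.2.3, that is enough at every temperature.

## 4. The Atom of the Parisi Measure

The idea is that marginal stability limits the number of spins with small fields, as in the pseudogap argument of Palmer and Pond [24]. If $\lambda$ were too large, the density (3.3) would grow too quickly.

**Lemma 4.1.** *Let $h(x)=\mathbb P(10|Z|\ge|x|)$. Then $\int_{\mathbb R}p\,h\le51\pi$.*

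*Proof.* Let $s_0=(q_*-100/\beta^2)_+$, and let $\theta$ be the first time $s\ge s_0$ at which $X_s=0$. We claim that
$$\mathbb P(\theta\le q_*\mid X_{q_*})\ge h(X_{q_*}).$$
This is trivial if $s_0=0$. Otherwise we use the time reversal formula for a diffusion with bounded drift [13]: the reversed drift is minus the original drift, plus $\beta^2$ times the logarithmic derivative of the density. Here it equals $-\beta^2V_x$, which points toward the origin. So the reversed process reaches zero no later than the Brownian motion driving it. The reflection principle proves the claim.

On $\{\theta\le q_*\}$ we have $M_\theta=0$. Optional stopping and Fact 3.2.1(2) give
$$\mathbb E\,M^2h(X_{q_*})\le\mathbb E(M-M_{\theta\wedge q_*})^2\le q_*-s_0\le100\,\mathbb E(1-M^2)^2 .$$
Since $h\le h\tanh^2+\operatorname{sech}^2$ and $p\le\cosh$, we obtain
$$\int ph\le\int\operatorname{sech}+100\int\operatorname{sech}^3=51\pi .\qquad∎$$

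*Proof of Theorem 1.2.3.* Suppose that $\lambda\ge0.5777$. As in [19], integrate the derivative of $\tanh\cdot\operatorname{sech}^4\cdot p$ over $\mathbb R$. With Fact 3.2.1(2), this gives
$$\mathbb E\big[V_*'(X_{q_*})\,M(1-M^2)^2\big]=\Big(\frac2\lambda-4+\lambda\Big)b_0\le0.04\,b_0 .$$

On $(0,\infty)$ the function $V_*'$ is nonnegative, nondecreasing and concave. Therefore
$$V_*'(1)\tanh x\le V_*'(x)\le V_*'(1)\max(1,x).$$
The first inequality gives $V_*'(1)\le0.04$. The second then gives $V_*(x)\le0.02(1+x^2)$.

For $z\ge0$, Jensen's inequality gives $\mathbb P(|Z|\ge z)=e^{-z^2/2}\,\mathbb Ee^{-z|Z|}\ge e^{-z^2/2-0.8z}$. Also $\cosh^\lambda x\ge(e^{|x|}/2)^{0.5777}$. Hence
$$\begin{aligned}
\int ph&\ge2^{0.4223}e^{-0.02}\int_0^\infty e^{0.4977x-x^2/40}\,dx\\
&=2^{0.4223}e^{-0.02}\cdot\sqrt{40\pi}\cdot e^{10(0.4977)^2}\cdot\mathbb P\big(Z\le0.4977\sqrt{20}\big)\\
&\ge1.3\cdot11.2\cdot11.9\cdot0.98>169 .
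\end{aligned}$$
This contradicts Lemma 4.1, since $51\pi<161$.

Finally, $r\lambda<0.7308\cdot0.5777<0.4223<1-\lambda$. ∎

## 5. Localization of a Pure State

### 5.1. The initial magnetization

**Lemma 5.1.1.** *For a pure sequence, the empirical law of the coordinates of $m(\nu)$ converges to $\mu_0$ in $\mathbb P'$-probability.*

*Proof.* We first show that $\|m(\nu)\|^2\to q_*$. By Lemma 2.1.2(1), if $k$ is large then, with probability close to one, some $l\le k$ has $\nu(\mathcal B_l)\ge1/(2k)$. By part (3) of that lemma, $\nu^{\otimes2}$ then gives mass at least $1/(4k^2)-o(1)$ to overlaps $q_*+o(1)$. But under $\nu^{\otimes2}$ the overlap concentrates at $\|m(\nu)\|^2$.

For the other moments we use Guerra's interpolation [16] for several replicas, following the approach of [1, Section 3]. Fix $n$ and set
$$Y=\frac1N\sum_i\prod_{l\le n}\sigma_i^l,\qquad \mathcal E_\delta=\{|R_{kl}-q_*|\le\delta\text{ for }k<l\le n\}.$$

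Take a Ruelle cascade with overlaps $q_{aa'}\in[0,q_*]$ whose distribution function on $[0,q_*)$ is $\alpha/n$. As usual, one first approximates $\alpha$ by step functions. Let $z_i(a)$ and $y(a)$ be independent Gaussian fields with covariances $\beta^2q_{aa'}$ and $\beta^2q_{aa'}^2/2$. On $\mathcal E_\delta$, consider the Hamiltonian
$$\sqrt u\Big(\sum_lH(\sigma^l)+n\sqrt N\,y(a)\Big)+\sqrt{1-u}\sum_{i,l}z_i(a)\sigma_i^l+N\theta Y .$$
By Gaussian integration by parts, the $u$-derivative of its free energy per site is
$$\frac{\beta^2}4\sum_{k,l}\mathbb E\big\langle(R_{kl}-q_*)^2-(R(\sigma^k,\tilde\sigma^l)-q_{a\tilde a})^2\big\rangle_u\le\frac{\beta^2}4\big(n(1-q_*)^2+n^2\delta^2\big),$$
where tildes denote a second copy. Dropping the constraint at $u=0$, we get
$$\frac1N\mathbb E\log\sum_{\mathcal E_\delta}e^{\sum_lH(\sigma^l)+N\theta Y}\le\Psi_\theta(0,0)-\frac{n\beta^2}2\int_0^{q_*}s\alpha(s)\,ds+\frac{\beta^2}4\big(n(1-q_*)^2+n^2\delta^2\big).$$
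Here $\Psi_\theta$ solves the equation in (3.2) on $[0,q_*]$, with $\alpha/n$ in place of $\alpha$ and with
$$\Psi_\theta(q_*,x)=n\log(2\cosh x)+\log(\cosh\theta+\sinh\theta\tanh^nx).$$

At $\theta=0$ we have $\Psi_0=n(\Phi+\log2-\beta^2(1-q_*)/2)$. So for $\theta=\delta=0$ the bound is $n$ times the limiting free energy, by the Parisi formula [28]. Linearizing the equation gives $\partial_\theta\Psi_\theta(0,0)|_{\theta=0}=\mathbb EM^n$. Therefore
$$\limsup_N\frac1N\mathbb E\log\big\langle\mathbf 1_{\mathcal E_\delta}\,e^{N\theta(Y-\mathbb EM^n)}\big\rangle\le o(\theta)+\frac{\beta^2n^2\delta^2}4 .$$

Given $\eta>0$, choose $|\theta|$ small and then $\delta$ small. Gaussian concentration shows that $G^{\otimes n}(\mathcal E_\delta\cap\{|Y-\mathbb EM^n|>\eta\})\to0$ in probability. The same holds for $\nu^{\otimes n}\le L^nG^{\otimes n}$. Since $\nu^{\otimes n}(\mathcal E_\delta)\to1$, we conclude that
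$$\overline{m(\nu)^n}=\int Y\,d\nu^{\otimes n}\to\mathbb EM^n .\qquad∎$$

### 5.2. A cavity computation

Let $G^-$ be the Gibbs measure on $\Sigma_{N-1}$ defined by the matrix $J^-$, obtained by deleting the last row and column of $J$. Call a deterministic sequence of times $u=u_N$ *good* if
$$\mathbb E\,\iota(G_u)+\mathbb E\,\iota(G_u^-)\to0,$$
where each measure follows its own localization. Part (a) below is the usual cavity derivation of the TAP equations; compare [2, 5].

**Lemma 5.2.1.** *Let $s=s_N\to0$ and a fixed $t>0$ be good. Write $m_u=m(G_u)$ and $\Gamma=t+\beta^2\|m_t-m_s\|^2$. For every continuous $\phi$, the following tend to zero in $\mathbb P$-probability:*

- (a) $\ \|m_t-\tanh(y_t+\beta Jm_t-\beta^2(1-\|m_t\|^2)m_t)\|$;
- (b) $\ \|m_t-m_s\|^2-\|m_t\|^2+\|m_s\|^2$;
- (c) $\ \bar\chi$, *where* $\chi_i=\phi(m_{t,i})-P_\Gamma\phi(m_{s,i})$.

*Proof. Step 1: a reference law.* Let $z(x)=\beta\sum_{j<N}J_{Nj}x_j$. Define a law $\mathbb Q$ under which the first $N-1$ coordinates $y^-$ of $y$ are the observation process of $G^-$, and the last coordinate is an independent Brownian motion. Under $\mathbb Q$, the field $z$ is independent of $\mathcal F^-=\sigma(J^-,y^-)$. It is Gaussian with covariance $\beta^2R$.

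Write $\langle\cdot\rangle_u^-$ for averages under $G_u^-$, and $m_u^-$ for its mean. For $J$ and the observations up to time $t$,
$$\frac{d\mathbb P}{d\mathbb Q}=e^{-t/2}\,\frac{\langle\cosh(z(\sigma)+y_{t,N})\rangle_t^-}{\mathcal Z},\qquad\mathcal Z=\langle\cosh z(\sigma)\rangle_0^-\ge1 .$$
This density is bounded in every $L^p(\mathbb Q)$, $p<\infty$. So errors that vanish in $\mathbb Q$-probability also vanish in $\mathbb P$-probability.

*Step 2: the last spin.* Let $u\in\{s,t\}$. Put
$$\hat z=z(\sigma-m_u^-),\qquad c_u=\beta^2(1-\|m_u^-\|^2),\qquad h_u=y_{u,N}+z(m_u^-).$$
Since $\iota(G_u^-)\to0$, two samples from $G_u^-$ satisfy $\|\sigma^1-m_u^-\|^2=1-\|m_u^-\|^2+o(1)$ and $R(\sigma^1-m_u^-,\sigma^2-m_u^-)=o(1)$. Computing two moments in $z$ gives
$$\langle e^{a\hat z}\rangle_u^-=e^{a^2c_u/2}+o(1)$$
for each real $a$. By convexity, this relation may be differentiated in $a$. Hence
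$$m_{u,N}=\frac{\langle\sinh(h_u+\hat z)\rangle_u^-}{\langle\cosh(h_u+\hat z)\rangle_u^-}=\tanh h_u+o(1),$$
$$\beta(Jm_u)_N=z(m_u^-)+\frac{\langle\hat z\cosh(h_u+\hat z)\rangle_u^-}{\langle\cosh(h_u+\hat z)\rangle_u^-}=z(m_u^-)+c_u\tanh h_u+o(1).$$

By (3.1), the first $N-1$ coordinates of $m_u$ are within $o(1)$ of $m_u^-$ in the norm $\|\cdot\|$. Exchangeability of the sites now gives (a). We also obtain, in $L^1(\mathbb Q)$,
$$\frac{d\mathbb P}{d\mathbb Q}=e^{(c_t-t)/2}\,\frac{\cosh h_t}{\mathcal Z}+o(1).\tag{5.1}$$

*Step 3: the increment.* Put $b=m_t^--m_s^-$. Given $(J^-,y_s^-)$, it is centered with covariance at most $K(G_s^-)$. Therefore
$$\mathbb E_{\mathbb Q}R(b,m_s^-)^2+\mathbb E_{\mathbb Q}\langle R(b,\sigma)^2\rangle_0^-\le2\,\mathbb E_{\mathbb Q}\sqrt{\iota(G_s^-)}\to0 .\tag{5.2}$$
This gives (b).

Choose $\eta_N\to0$ so that (5.2) is $o(\eta_N^2)$, and replace $b$ by $0$ when $\|b\|<\eta_N$. Let $\Pi$ be the orthogonal projection onto $b^\perp$. Replacing $z$ by $z\circ\Pi$ changes $h_s$ and $\mathcal Z$ by $o(1)$, by (5.2). Call the new variables $\tilde h_s$ and $\tilde{\mathcal Z}$. Then
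$$h_t=\tilde h_s+\big[y_{t,N}-y_{s,N}+z(b)\big]+o(1).$$
Given $\mathcal F^-$, the bracket is a centered Gaussian independent of $(\tilde h_s,\tilde{\mathcal Z})$. Its variance is $t-s+\beta^2\|b\|^2=\Gamma+o(1)$. By (3.4) and (5.1), it follows that $\mathbb E[F\chi_N]\to0$ for uniformly bounded $\mathcal F^-$-measurable $F$.

Up to $o(1)$, the variable $\bar\chi$ is such an $F$: replace $m_s,m_t$ by $m_s^-,m_t^-$. By exchangeability, $\mathbb E\bar\chi^2=\mathbb E[\bar\chi\,\chi_N]\to0$. ∎

### 5.3. The magnetization at positive times

From now on $m_t=m(\nu_t)$, $K_t=K(\nu_t)$ and $v_t=1-m_t^2$.

**Proposition 5.3.1.** *Every pure sequence has a subsequence along which, for almost every $t>0$ and in $\mathbb P'$-probability, the empirical law of $m_t$ converges to $\mu_{\gamma(t)}$ and*
$$\big\|m_t-\tanh\big(y_t+\beta Jm_t-\beta^2(1-q(t))m_t\big)\big\|\to0 .\tag{5.3}$$
*Moreover, $\mathbb E'\|m_t\|^2\to q(t)$ for every $t\ge0$.*

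*Proof.* By (3.6), we can pass to a subsequence along which almost every $t$ is good. Choose $T_N\to\infty$ with $T_N=o(N)$ and $e^{12T_N}\sqrt{\iota_N}\to0$. By (3.6) again, there is a good sequence $s\le T_N/N$.

Jensen's inequality gives $d\nu_s/d\nu\le e^{y_s\cdot(\sigma-m_0)}$. The expected square of the right side is at most $e^{12Ns}$. So $\|m_s-m_0\|\to0$ by (3.1).

For any time $u$ we have $\nu_u\le(L/\mathcal L_u)G_u$, where $\mathcal L_u=\int\frac{d\nu}{dG}\,dG_u$. Given $J$, this is the likelihood ratio of the two observation processes, so $\mathbb P'(\mathcal L_u\le\eta)\le\eta$. Hence (3.1) gives $\|m_u-m(G_u)\|\to0$ at good times.

Since $\mathbb P'\le C\,\mathbb P$, the conclusions of Lemma 5.2.1 hold for the localization of $\nu$, with $m_0$ in place of $m_s$. By (c) and Lemma 5.1.1, the empirical law of $m_t$ is asymptotic to $\mu_\Gamma$. By (b),
$$\Gamma=t+\beta^2(\psi(\Gamma)-q_*)+o(1).$$
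Thus $\Gamma\to\gamma(t)$ by (3.5), and (a) becomes (5.3).

The last assertion holds at $t=0$ by Lemma 5.1.1. It extends from almost every $t>0$ to every $t>0$, because $\mathbb E'\|m_t\|^2$ is monotone and $q$ is continuous. ∎

## 6. The Covariance along the Localization

### 6.1. The free model

The analysis of the TAP Hessian as a free convolution goes back to Plefka [26]; see also [18]. We use the following Fock space realization [27].

Fix a probability space with expectation $\tau$, and let $\mathcal H=\bigoplus_{n\ge1}(L^2)^{\otimes n}$. Bounded functions act on $\mathcal H$ by multiplying the first tensor factor. Define $\ell\xi=1\otimes\xi$. Then $\ell^*$ vanishes on the first summand, and
$$\ell^*x\,\ell=\tau(x),\qquad\|x\ell\|_{\rm op}=\|x\|_2 .$$

The operator $\mathsf j=\ell+\ell^*$ is a standard semicircular element, free from the bounded functions. On the von Neumann algebra $\mathcal A$ that they generate, $\tau(X)=(\mathbf 1,X\mathbf 1)$ is a trace, where $\mathbf 1$ is the constant function in the first summand. The norms $\|\cdot\|_1$ and $\|\cdot\|_2$ on $\mathcal A$ are taken with respect to $\tau$. In particular, $\|X\|_2=\|X\mathbf 1\|_{\mathcal H}$.

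Let $v\ge0$ be bounded with $\beta\|v\|_2<1$. Put
$$T(v)=1-(\beta\mathsf j-\beta^2\tau(v))v=(1-\beta\ell^*v)(1-\beta\ell v),\qquad\Lambda_v=(1-\beta v\ell)^{-1}.$$
The two factors of $T(v)$ have inverses $\Lambda_v^*$ and $1+\beta\ell\Lambda_vv$. Define the inverse TAP Hessian by
$$S(v)=vT(v)^{-1}=\Lambda_v\,v\,\Lambda_v^*\in\mathcal A .$$
It is self-adjoint, and $S(v)\mathbf 1=\sum_{n\ge0}\beta^nv^{\otimes(n+1)}$. So for bounded $\phi$,
$$\tau\big(S(v)\,\phi\,S(v')\big)=\frac{\tau(\phi vv')}{1-\beta^2\tau(vv')} .\tag{6.1}$$

We regard vectors in $\mathbb R^N$ as functions on $\{1,\dots,N\}$ with the uniform measure.

**Lemma 6.1.1.** *For every $n$, in probability,*
$$\sup_{x_0,\dots,x_n\in[-1,1]^N}\big|\operatorname{tr}(x_0Jx_1\cdots Jx_n)-\tau(x_0\mathsf jx_1\cdots\mathsf jx_n)\big|\to0 .$$

*Proof.* For any deterministic sequence of vectors, the difference tends to zero in probability by asymptotic freeness [30]. On $\{\|J\|_{\rm op}\le3\}$, the trace is a $C/N$-Lipschitz function of the underlying standard Gaussians. A Lipschitz extension therefore deviates from its median by $\eta$ with probability at most $2e^{-c\eta^2N^2}$. Take a union bound over a net in the supremum norm, which has $e^{O(N)}$ elements. ∎

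Because of the supremum, the lemma applies to vectors that depend on $J$.

### 6.2. Identification of the covariance

Fix $0<a<b$ and $\eta\in(0,1)$. Consider the functions $0\le v\le1$ with $1-\beta^2\tau(v^2)\ge g(\gamma(a))/2$. For these, $T=T(v)$ and $T^{-1}$ are uniformly bounded. Hence there is one real polynomial $P$ such that $Q=T^*P(TT^*)$ satisfies
$$\|Q-T^{-1}\|_{\rm op}\le\eta,\qquad\text{and so}\qquad\|vQ-S(v)\|_{\rm op}\le\eta .\tag{6.2}$$
Let $T_t$ and $Q_t$ be the matrices obtained by substituting $v_t$ and $J$ for $v$ and $\mathsf j$. Put $\hat S_t=v_tQ_t$.

**Proposition 6.2.1.** *Along the subsequence of Proposition 5.3.1,*
$$\limsup_N\ \mathbb E'\int_a^b\|K_t-\hat S_t\|_2^2\,dt\le C\eta,$$
*where $C$ does not depend on $\eta$.*

*Proof. Step 1: differentiating the TAP equations.* Put
$$F_t=\beta J-\beta^2(1-q(t)),\qquad h_t=y_t+F_tm_t,\qquad x_t=m_t-\tanh h_t .$$
By Itô's formula, $dx_t=E_t\,dW_t+f_t\,dt$, where
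$$E_t=K_t-\operatorname{sech}^2(h_t)(I+F_tK_t),\qquad\overline{|f_t|}\le C(1+\|K_t\|_2^2).$$

Let $|E_{t,i}|$ be the Euclidean norm of the $i$th row of $E_t$. Given $\delta>0$, take a smooth convex function with first derivative bounded by $2\delta$ and second derivative at least $1$ on $[-\delta,\delta]$. Apply Itô's formula to this function of $x_{t,i}\in[-2,2]$ and average over $i$. By (3.6),
$$\mathbb E'\int_a^b\frac1N\sum_i\mathbf 1\{|x_{t,i}|\le\delta\}\,|E_{t,i}|^2\,dt\le C\delta .$$

By (5.3), the fraction of sites with $|x_{t,i}|>\delta$ tends to zero for almost every $t$. Also $\mathbb E'\int_a^b\|E_t\|_2^2\,dt\le C$. Apply the Cauchy–Schwarz inequality to each of the two sets of sites, and let $N\to\infty$ and then $\delta\to0$. This gives
$$\mathbb E'\int_a^b\|E_t\|_1\,dt\le\mathbb E'\int_a^b\frac1N\sum_i|E_{t,i}|\,dt\to0 .$$
By the Cauchy–Schwarz inequality again, we may replace $\operatorname{sech}^2h_t$ by $v_t$, and $1-q(t)$ by $\bar v_t$. After transposing,
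$$\mathbb E'\int_a^b\|K_tT_t-v_t\|_1\,dt\to0 .\tag{6.3}$$

*Step 2: comparing norms.* The matrix $T_t$ need not be invertible, so we use the known size of $K_t$. Write
$$\operatorname{tr}(K_t\hat S_t^T)=\|\hat S_t\|_2^2+\operatorname{tr}\big((K_tT_t-v_t)Q_t\hat S_t^T\big)+\operatorname{tr}\big(K_t(I-T_tQ_t)\hat S_t^T\big).$$
For fixed $\eta$, the matrices $Q_t$ and $\hat S_t$ have bounded operator norms. So by (6.3), the second term vanishes after integration.

Lemma 6.1.1, (6.1) and (6.2) give, for almost every $t\in[a,b]$ and with probability tending to one,
$$\|(I-T_tQ_t)\hat S_t^T\|_2\le C\eta,\qquad\big|\,\|\hat S_t\|_2^2-q'(t)\big|\le C\eta .$$
Using (3.6) to bound the third term, we obtain
$$\mathbb E'\int_a^b\|K_t-\hat S_t\|_2^2\,dt\le\mathbb E'\int_a^b\|K_t\|_2^2\,dt-\int_a^bq'(t)\,dt+C\eta+o(1).$$
By (3.6) and Proposition 5.3.1, the first term on the right tends to $q(b)-q(a)$, which cancels the second. ∎

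## 7. Aligning the Soft Modes

This section takes place entirely in the free model, and $g$ denotes a small positive number.

**Proposition 7.1.** *For every $\eta>0$ there is $g_0>0$ with the following property. Let $0\le v,v'\le1$ satisfy*
$$\beta^2\tau(v^2)=\beta^2\tau(v'^2)=1-g,\qquad0<g\le g_0 .$$
*Then there is a unitary $U\in\mathcal A$ such that, for every real function $\phi$ with $|\phi|\le1$,*
$$\big\|\phi\,(S(v)-S(v')U)\big\|_2\le\frac{\beta\|v-v'\|_2}{g}\big(\sqrt r\,\|\phi v\|_2+\eta\big).$$

The choice $U=1$ gives such a bound with $1$ in place of $r$. We first prove an infinitesimal version.

### 7.1. A model for the edge of the spectrum

Let $\varpi(dx)=\frac2\pi\sqrt{(1-x)/x}\,dx$ on $[0,1]$. For real $k\ge1$, put $e_k(x)=1/(1+(k^2-1)x)$. Then $e_1=1$ and
$$\int e_ke_j\,d\varpi=\frac2{k+j},\qquad xe_k=\frac{e_1-e_k}{k^2-1}\quad(k>1).\tag{7.1}$$
The first identity and the next lemma are proved in the Appendix.

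**Lemma 7.1.1.** *For every $r'>r$ there is a real antisymmetric matrix $(c_{kj})$, indexed by a finite subset of $(1,\infty)$, such that*
$$\iint\Big(1-x\sum_{k,j}c_{kj}e_k(x)e_j(y)\Big)^2\varpi(dx)\,\varpi(dy)\le r' .$$

### 7.2. The infinitesimal rotation

For bounded real functions $x_0,\dots,x_n$, define the Wick word
$$\mathsf w(x_0\otimes\dots\otimes x_n)=\sum_{i=0}^n(x_0\ell)\cdots(x_{i-1}\ell)\,x_i\,(\ell^*x_{i+1})\cdots(\ell^*x_n).$$
It lies in $\mathcal A$, by the recursion $\mathsf w(x_0\otimes\xi)=x_0(\mathsf j\,\mathsf w(\xi)-\mathsf w(\ell^*\xi))$. It satisfies $\mathsf w(\xi)\mathbf 1=\xi$, and its adjoint is the word of the reversed tensor. Its operator norm is at most
$$\sum_i\|x_i\|_\infty\prod_{j\ne i}\|x_j\|_2 .\tag{7.2}$$

**Lemma 7.2.1.** *Fix $r'>r$. Let $0\le v\le2$ satisfy $\beta^2\tau(v^2)=1-g$. Let $\dot v$ be bounded and real, with $\|\dot v\|_2=1$ and $\tau(v\dot v)=0$. Let $\dot S$ be the derivative of $S$ at $v$ in the direction $\dot v$. Then there is a skew-adjoint $A\in\mathcal A$ such that*
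$$g^2\big\|\phi\,(\dot S-S(v)A)\big\|_2^2\le r'\beta^2\|\phi v\|_2^2+o(1)\qquad\text{as }g\to0,$$
*uniformly in $v$, $\dot v$ and $|\phi|\le1$. The operator $A$ depends norm-continuously on $(v,\dot v)\in L^\infty\times L^\infty$.*

*Proof.* Take $(c_{kj})$ from Lemma 7.1.1. All indices below lie in its index set or equal $1$. Set
$$w_k=\frac{(k-1)g}{2\beta^2\tau(v^3)},\qquad v_k=\frac v{1+w_kv},\qquad g_{kj}=1-\beta^2\tau(v_kv_j).$$
Thus $v_1=v$. Since $\tau(v^3)\ge\|v\|_2^3$ is bounded below, $w_k=O(g)$. Expanding in $w_k$ gives
$$g_{kj}=\tfrac12(k+j)g+O(g^2),\qquad\tau(v_k\dot v)=O(g).\tag{7.3}$$
Define
$$\xi_{kj}=\sum_{a,b\ge0}\beta^{a+b}\,v_k^{\otimes a}\otimes\dot v\otimes v_j^{\otimes b}.$$
Differentiating the series for $S(v)\mathbf 1$ shows that $\dot S\mathbf 1=\xi_{11}$.

*Step 1: inner products.* Expand $(\phi\xi_{kj},\phi\xi_{k'j'})$. The terms in which the two copies of $\dot v$ occupy the same slot sum to
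$$\Big(\tau(\phi^2\dot v^2)+\frac{\beta^2\tau(\phi^2v_kv_{k'})}{g_{kk'}}\Big)\frac1{g_{jj'}} .$$

Suppose next that they occupy different slots. If neither slot is the first, we get three geometric series, each $O(1/g)$, and two factors that are $O(g)$ by (7.3). If one slot is the first, we get two such series and one such factor. So these terms total $O(1/g)$. By (7.1),
$$g^2(\phi\xi_{kj},\phi\xi_{k'j'})=\beta^2\|\phi v\|_2^2\,\big(e_k\otimes e_j,\ e_{k'}\otimes e_{j'}\big)_{L^2(\varpi\otimes\varpi)}+O(g).\tag{7.4}$$
In particular, $\|\xi_{kj}\|_{\mathcal H}=O(1/g)$.

*Step 2: the action of $S(v)$.* Write $\xi_{kj}=\Lambda_{v_k}\omega$, where $\omega=\sum_b\beta^b\,\dot v\otimes v_j^{\otimes b}$. Then
$$\xi_{kj}=\omega+\beta v_k\ell\,\xi_{kj}.$$
Since $\tau(v\dot v)=0$, we have $\ell^*v\omega=0$. Hence $\beta\ell^*v\,\xi_{kj}=(1-g_{1k})\xi_{kj}$, and so $\Lambda_v^*\xi_{kj}=\xi_{kj}/g_{1k}$.

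We also have $w_kvv_k=v-v_k$ and $\Lambda_v\,\beta(v-v_k)\ell\,\Lambda_{v_k}=\Lambda_v-\Lambda_{v_k}$. Therefore
$$w_kg_{1k}\,S(v)\xi_{kj}=w_k\Lambda_vv\,\xi_{kj}=\xi_{1j}-\xi_{kj}+w_k\Lambda_vv\omega .$$
The last term has norm $O(g^{-1/2})$, because $\|\Lambda_v\|_{\rm op}=O(1/g)$ and $\|\omega\|_{\mathcal H}=O(g^{-1/2})$.

Put $\vartheta=g^2/(4\beta^2\tau(v^3))$. Then $w_kg_{1k}=\vartheta(k^2-1)(1+O(g))$. So for $k>1$,
$$\vartheta\,S(v)\xi_{kj}=\frac{\xi_{1j}-\xi_{kj}}{k^2-1}+O(g^{-1/2}).\tag{7.5}$$

*Step 3: the generator.* Let $A=\vartheta\sum_{k,j}c_{kj}\,\mathsf w(\xi_{kj})$. By (7.2), the series converge in operator norm and depend continuously on $(v,\dot v)$. Since $\mathsf w(\xi_{kj})^*=\mathsf w(\xi_{jk})$, the operator $A$ is skew-adjoint. By (7.5),
$$(\dot S-S(v)A)\mathbf 1=\xi_{11}-\sum_{k,j}c_{kj}\frac{\xi_{1j}-\xi_{kj}}{k^2-1}+O(g^{-1/2}).$$
Under the correspondence $\xi_{kj}\mapsto e_k\otimes e_j$, the main term becomes $1-x\sum c_{kj}e_k(x)e_j(y)$, by (7.1). The claim follows from (7.4) and Lemma 7.1.1. ∎

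### 7.3. Proof of Proposition 7.1

If $\|v-v'\|_2\ge g^{1/4}$, take $U=1$. By (6.1), the left side is at most $2g^{-1/2}\le2g^{1/4}\|v-v'\|_2/g$, which suffices for small $g$.

Otherwise, join $v$ to $v'$ by the shorter great circle arc $(v_\theta)$ in $L^2$, parametrized by length. Its length is $(1+o(1))\|v-v'\|_2$. Along it,
$$0\le v_\theta\le2,\qquad\tau(v_\theta\dot v_\theta)=0,\qquad\|v_\theta-v\|_2\le g^{1/4}.$$
Let $A_\theta$ be given by Lemma 7.2.1, and solve $\dot U_\theta=-A_\theta U_\theta$ with $U_0=1$. Then $U_\theta$ is unitary, and
$$\frac d{d\theta}\big(S(v_\theta)U_\theta\big)=\big(\dot S_\theta-S(v_\theta)A_\theta\big)U_\theta .$$
Right multiplication by a unitary preserves $\|\cdot\|_2$. Integrating the bound of Lemma 7.2.1 along the arc, with $r'$ close enough to $r$, completes the proof. ∎

## 8. Proofs of the Main Results

### 8.1. The drift of the distance

Let $\varepsilon\in(0,1)$, to be chosen below. For functions $m,m'$ with values in $[-1,1]$, put
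$$\Delta=\tau\big((m^2-m'^2)^2+\varepsilon(m-m')^2\big),\qquad\Xi=4mm'+\varepsilon,$$
$$\mathcal G(K,K')=\tau\big((6m^2-2m'^2+\varepsilon)K^2\big)+\tau\big((6m'^2-2m^2+\varepsilon)K'^2\big)-2\|K\Xi K'\|_1 .$$
We use these definitions both in $\mathcal A$ and for matrices, where $\tau=\operatorname{tr}$.

**Lemma 8.1.1.** *There are $\varepsilon,\kappa\in(0,1)$ and a locally bounded function $k\ge0$ on $(0,\infty)$, equal to $\kappa/\gamma$ near zero, with the following property. If $m$ and $m'$ both have law $\mu_\gamma$, then*
$$g(\gamma)\,\mathcal G\big(S(1-m^2),S(1-m'^2)\big)\le k(\gamma)\,\Delta .$$

*Proof.* Write $v=1-m^2$ and $S=S(v)$, similarly $v'$ and $S'$, and $g=g(\gamma)$. For every unitary $U$ we have $|\tau(S\Xi S'U)|\le\|S\Xi S'\|_1$. Hence
$$\mathcal G\le2\tau\big((m^2-m'^2)(S^2-S'^2)\big)+4\|mS-m'S'U\|_2^2+\varepsilon\|S-S'U\|_2^2 .$$
By (6.1), the first term equals $-2g^{-1}\tau((v-v')^2(v+v'))\le0$. Also $\|(m-m')S'\|_2^2\le\Delta/(\varepsilon g)$. Thus
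$$\mathcal G\le4\Big(\|m(S-S'U)\|_2+\sqrt{\Delta/(\varepsilon g)}\Big)^2+\varepsilon\|S-S'U\|_2^2 .\tag{8.1}$$

Take first $U=1$. By (6.1), $\|S-S'\|_2\le\|v-v'\|_2/g\le\sqrt\Delta/g$. So $g\,\mathcal G\le C_\varepsilon\Delta/g$, which suffices for $\gamma$ bounded away from zero.

As $\gamma\to0$, take $U$ from Proposition 7.1. We have $\|mv\|_2^2\to b_0$ and $\beta\|v\|_2\le1$. So (8.1) gives, uniformly in the joint law of $(m,m')$,
$$g^2\,\mathcal G\le\big(4\beta^2b_0r+\varepsilon+o(1)\big)\Delta .$$
By Lemma 3.2.2,
$$g\,\mathcal G\le\Big(\frac{r\lambda}{1-\lambda}+\frac\varepsilon{g'(0)}+o(1)\Big)\frac\Delta\gamma .$$
Theorem 1.2.3 allows us to choose $\varepsilon$ so that the limiting coefficient is less than one. ∎

### 8.2. Proof of Theorem 1.2.1

Suppose that the theorem fails for some $L$ and $\epsilon$. By measurable selection, along a subsequence there are two pure sequences $\nu,\nu'$, on common events $\Omega_N$, such that
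$$\|m(\nu)-m(\nu')\|\le\iota_N,\qquad\bar d(\nu,\nu')\ge\epsilon .$$
Pass to a subsequence along which Proposition 5.3.1 holds for both.

*Step 1: the coupling.* Given $J$, let $W$ and $\tilde W$ be independent Brownian motions. Starting from zero, solve
$$dy_t=m_t\,dt+dW_t,\qquad dy_t'=m_t'\,dt+U_t^T\,dW_t+(I-U_t^TU_t)^{1/2}\,d\tilde W_t .$$
Here $m_t,K_t$ belong to the tilt of $\nu$ by $y_t$, and $m_t',K_t'$ to the tilt of $\nu'$ by $y_t'$. The matrix $U_t$ is defined by
$$U_t=Y_t(Y_t^TY_t+N^{-2}I)^{-1/2},\qquad Y_t=K_t\Xi_tK_t' .$$
The coefficients are bounded smooth functions of $(y,y')$, so there is a unique solution. The noise driving $y'$ is a standard Brownian motion. Hence each marginal is a localization process.

We have $d[m_i,m_i']_t=(K_tU_tK_t')_{ii}\,dt$ and
$$\operatorname{tr}(\Xi_tK_tU_tK_t')=\operatorname{tr}(U_tY_t^T)\ge\|Y_t\|_1-1/N .$$
Let $\Delta_t$ be the value of $\Delta$ at $(m_t,m_t')$. Itô's formula gives
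$$\mathbb E'\Delta_b-\mathbb E'\Delta_a\le\mathbb E'\int_a^b\mathcal G(K_t,K_t')\,dt+\frac{2(b-a)}N .\tag{8.2}$$

*Step 2: passage to the limit.* Fix $0<a<b$. We use Proposition 6.2.1, (3.6), and the inequality $\|X\Xi X'\|_1\le5\|X\|_2\|X'\|_2$. They show that replacing $K_t,K_t'$ by $\hat S_t,\hat S_t'$ changes the right side of (8.2) by at most $C\sqrt\eta+o(1)$.

For fixed $\eta$, the matrices $\hat S_t,\hat S_t'$ are bounded polynomials in $J$ and diagonal matrices. Approximate the square root in $\|\cdot\|_1$ by polynomials and apply Lemma 6.1.1. Up to $o(1)$ in probability, $\mathcal G(\hat S_t,\hat S_t')$ equals the same expression in the free model. That expression is a bounded continuous function of the joint empirical law of $(m_t,m_t')$.

For almost every $t$, this law approaches, in probability, the compact set of couplings of $\mu_{\gamma(t)}$ with itself. On that set, (6.2) and Lemma 8.1.1 bound the free expression by $(k/g)(\gamma(t))\,\Delta+C\eta$.

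Put $D(\gamma)=\limsup_N\mathbb E'\Delta_{t(\gamma)}$. Let $N\to\infty$ and then $\eta\to0$ in (8.2). Since $dt=g\,d\gamma$, we obtain
$$D(\gamma)\le D(\gamma_0)+\int_{\gamma_0}^\gamma k(u)D(u)\,du,\qquad0<\gamma_0<\gamma .\tag{8.3}$$

*Step 3: conclusion.* By (3.6) and Proposition 5.3.1,
$$\mathbb E'\|m_{t(\gamma_0)}-m_0\|^2\to\psi(\gamma_0)-q_*\le\gamma_0,$$
and the same holds for $m'$. Since $\|m_0-m_0'\|\to0$ and $\Delta\le5\|m-m'\|^2$, we get $D(\gamma_0)\le20\gamma_0$.

For fixed $\gamma$, Gronwall's inequality applied to (8.3) yields
$$D(\gamma)\le20\gamma_0\exp\Big(\int_{\gamma_0}^\gamma k\Big)\le C(\gamma)\,\gamma_0^{1-\kappa}.$$
Letting $\gamma_0\to0$ shows that $D\equiv0$. Hence $\mathbb E'\|m_t-m_t'\|^2\to0$ for every $t$.

Given $J$, the limits $\sigma=m_\infty$ and $\sigma'=m_\infty'$ form a coupling of $\nu$ and $\nu'$. We have $\mathbb E'\|\sigma-m_t\|^2\to1-q(t)$, and likewise for $\sigma'$. Since $d(\sigma,\sigma')=\|\sigma-\sigma'\|^2/4$,
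$$\epsilon\le\limsup_N\mathbb E'\,\bar d(\nu,\nu')\le1-q(t).$$
This is a contradiction for large $t$. ∎

### 8.3. Proof of Theorem 1.2.2

Let $f\in\mathrm{Lip}$ have $\nu$-mean zero. Then $|f|\le1$, so $\nu'=(1+f)\nu$ is a probability measure with $\nu'\le2\nu\le2LG$. Since $K(\nu')\preceq2K(\nu)$, we have $\iota(\nu')\le4\iota(\nu)$. By (3.1), $\|m(\nu')-m(\nu)\|^2\le2\sqrt{\iota(\nu)}$. Finally,
$$\operatorname{Var}_\nu f=\int f\,d\nu'-\int f\,d\nu\le\bar d(\nu,\nu').$$
Theorem 1.2.1, applied with $2L$, bounds the right side simultaneously for all such $\nu$ and $f$. ∎

## Appendix: The constant $r$

The measure $\varpi$ is the law of the square of a semicircular variable on $[-1,1]$. Thus $\int x\,d\varpi=1/4$, and the Stieltjes transform of the semicircle law gives
$$\int\frac z{y+z}\,\varpi(dy)=2z\big(\sqrt{1+1/z}-1\big),\qquad z\notin[-1,0].\tag{A.1}$$
Taking $z=1/(k^2-1)$ gives $\int e_k\,d\varpi=2/(k+1)$. Partial fractions then give the first identity in (7.1).

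*Proof of Lemma 7.1.1.* The closed span of $\{e_k:k>1\}$ in $C[0,1]$ contains all monomials, as one sees by differentiating in $k^2$ at $k=1$. So every continuous antisymmetric function $a(x,y)$ is a uniform limit of sums $\sum c_{kj}e_k(x)e_j(y)$ with $c$ antisymmetric.

For such $a$, the integrand $(1-xa)^2$ may be symmetrized to $\frac12[(1-xa)^2+(1+ya)^2]$. Take $a=(x-y)/(x^2+y^2+\delta)$ and let $\delta\to0$. By bounded convergence, the integral tends to
$$I=\frac12+\iint\frac{xy}{x^2+y^2}\,\varpi(dx)\,\varpi(dy).$$

The imaginary part of (A.1) at $z=ix$ is
$$\int\frac{xy}{x^2+y^2}\,\varpi(dy)=\sqrt{2x\big(x+\sqrt{1+x^2}\big)}-2x .$$
Substitute $w=x+\sqrt{1+x^2}$ and put $\varrho(w)=\sqrt{1+2w-w^2}$. Then
$$I=\frac2\pi\int_0^1\sqrt{2(1-x)\big(x+\sqrt{1+x^2}\big)}\,dx=\frac1\pi\int_1^{1+\sqrt2}\varrho(w)\,(1+w^{-2})\,dw .$$
On this interval $\int\varrho=\pi/2$. Integration by parts gives
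$$\int\frac\varrho{w^2}=\sqrt2+\int\frac{1-w}{w\varrho}=\sqrt2+\log(1+\sqrt2)-\frac\pi2 .$$
Hence $I=r$. ∎
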